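# SHARED CONTINUOUS CODES: CAN ONE DECIDE WHETHER THREE COORDINATES SUFFICE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can an algorithm tell whether a given number of continuous coordinates meets several worst-case prediction requirements? We prove that none can, already for three coordinates. For finitely many rational linear functionals on a Euclidean ball, it is undecidable whether the optimal three-coordinate risk is at most $r$ or at least $1.001r$, even when four linear measurements are known to suffice. Consequently, manifold widths of Euclidean balls in polyhedral norms are uncomputable, and this persists in the fixed dimension 13. Undecidability also holds in one fixed nonlinear model of convex surfaces in $\mathbb R^3$, with tasks differing only in their context densities, whether decoding is separate or through one probability law. For linear tasks it extends to every budget of at least three, using one zero-risk request at even budgets. One coordinate behaves differently: for any number of scalar tasks, feasibility is a graph two-coloring problem, and a maximum of affine functions is an optimal encoder.

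## 1 INTRODUCTION

Determining the size of a shared code takes two arguments: a code meeting every request, and a proof that no smaller code does. The paper introducing Constrained Polynomial Probabilistic Zonotopes (CPPZs; Anonymous, 2027) matches the two for pairs of linear tasks at every budget, and for elliptic families as the budget grows. Its finite study leaves 81 of 192 minimum budgets undetermined. Could stronger certificates and longer searches always close such a gap?

Our main result is that they cannot. From a system of Diophantine equations one can compute linear tasks that three coordinates serve exactly when the system has an integer solution. The two cases are separated by a constant factor in risk. The construction also fits inside the native CPPZ family, although that family has an explicit leading-order risk region.

The reduction passes through the problem of extending a map into a sphere, and meets two difficulties. First, the source is a ball and the tasks are linear, so the input has no visible topology. We place a simplicial complex among the task directions and turn an extension into a bounded shear of a linear code. Second, the encoder is arbitrary, and Borsuk–Ulam controls the degree of its antipodal difference only modulo two. Additional accurate tasks force this degree to be $\pm1$.

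It follows that every sound system of exclusion certificates is incomplete, and that feasible codes obey no computable stability bound. We also give positive results: an exact solution for one coordinate, and a computable constant-factor approximation at every fixed budget.

## 2 RELATED WORK

**Widths are usually bounded through antipodes.** DeVore et al. (1989) introduced manifold widths and their Borsuk–Ulam lower bound. Later work gives sharp rates (Siegel, 2024), stable variants (Cohen et al., 2022) and comparisons with adaptive information (Krieg et al., 2025; Ullrich, 2026). Anonymous (2027, Theorem 5.3) shows that linear codes are optimal for two tasks, which makes that case decidable in finite dimension. We know of no earlier undecidability result for manifold widths.

**Autoencoder obstructions typically come from the data.** Batson et al. (2021) and Kvalheim & Sontag (2023) study sources with nontrivial topology. Our source is always a ball.

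**Extension problems supply the hardness.** We use the theorem of Čadek et al. (2014), which rests on Hilbert's tenth problem. The closest reduction is that of Franek & Krčál (2014), who show that robust solvability of nonlinear equations is undecidable. Our shear resembles their root-removing perturbation. There the polyhedron and the map to be perturbed are part of the input, whereas here the tasks must impose both. Manin & Weinberger (2018) obtain related results for immersions. The parity difficulty is known from embeddability: Skopenkov (2020) shows that a proposed undecidability proof controls a linking number only modulo two. Our degree lemma adapts the classical approximate-inverse argument for maps with small fibers (Eilenberg, 1938).

## 3 SHARED CODES AND PREDICTION RISK

Let $B$ be the closed unit ball of a real Hilbert space $H$. For finitely many linear tasks $T_\tau$ and a continuous encoder $E:B\to\mathbb R^m$, put

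$$\operatorname{Risk}_\tau(E)=\inf_{D_\tau}\sup_{z\in B}\tfrac12\|T_\tau z-D_\tau(Ez)\|^2,\qquad \Lambda_m=\inf_E\max_\tau \operatorname{Risk}_\tau(E).$$

Decoders are unrestricted. The region $\mathcal R_m$ consists of the requests $(r_\tau)$ met by one encoder. The triangle inequality gives

$$E(z)=E(z')\ \Longrightarrow\ \|T_\tau(z-z')\|\le 2\sqrt{2\operatorname{Risk}_\tau(E)}.\tag{1}$$

A task is *scalar* if $T_\tau z=\langle v_\tau,z\rangle$. For such tasks, midpoint decoding shows that (1) is sharp.

### 3.1 THE NATIVE MODEL

We fix the spherical CPPZ model with the parameters used in the experiments of Anonymous (2027). Let $\sigma$ be normalized area on $S^2$, $g$ the metric and $\Delta\ge0$ the Laplacian. The source space $H\subset L^2(\sigma)$ is spanned by the real harmonics of degree at least two. A source determines a support function, a law of normal directions and a forecast:

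$$h_z=1+(I+\Delta)^{-4}z,\qquad p_h=\frac{\det(\nabla^2h+hg)}{\int\det(\nabla^2h+hg)\,d\sigma},\qquad F(z)=\tfrac18(I+\Delta)^{-3/2}p_{h_z}.$$

A task is a strictly positive probability density $\omega_\tau$. Its risk is defined as above, with $F(z)\in L^2(\omega_\tau\sigma)$ as target and $\delta B$ as source.

*Common-law decoding* returns one positive, strictly convex polynomial support $h$ per message and uses $\frac18(I+\Delta)^{-3/2}p_h$ for all tasks. Every such support defines a legal CPPZ with its prescribed area law (Anonymous, 2027, Lemma A.4).

### 3.2 EXTENSION INSTANCES

An *extension instance* consists of finite simplicial complexes $L\subset K$ with $\dim K=2n-2$, and a map $f:L\to S^{n-1}$. The question is whether $f$ extends continuously to $K$. By homotopy extension, the answer depends only on the homotopy class of $f$.

**Theorem 3.1** (Čadek et al., 2014, Theorem 1.1(a)). *For each fixed odd $n\ge3$, extendability of a simplicial map $f$ into a fixed triangulation of $S^{n-1}$ is undecidable.*

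After a fixed number of barycentric subdivisions and a fixed simplicial homotopy equivalence, we may take $f$ to be the radial projection of a simplicial map to the boundary of the cross-polytope. Each simplex then maps into an orthant, so

$$\langle f(a),f(a')\rangle\ge0\quad\text{whenever $a,a'$ lie in one simplex of }L.\tag{2}$$

We write points $a\in K$ in barycentric coordinates $(a_i)_{i\in V}$. Put $Z=(K\times\{0\})\cup(L\times[0,1])$, and interpret $sf(a)$ as zero when $s=0$.

## 4 THREE COORDINATES MAKE FEASIBILITY UNDECIDABLE

The results come first. We then turn extensions into codes, and codes into extensions.

### 4.1 THE UNDECIDABILITY THEOREMS

**Theorem 4.1** (Scalar tasks). *Fix an odd $n\ge3$ and put $\gamma_n=1/(220n^2)$. Given finitely many rational scalar tasks on a finite-dimensional Euclidean ball, no algorithm distinguishes the following cases.*

- *Feasible: there are continuous maps $E:B\to\mathbb R^n$ and $D:\mathbb R^n\to H$ with $|\langle v_\tau,z-D(Ez)\rangle|\le1-\gamma_n$ for all $z$ and $\tau$.*
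- *Infeasible: $\Lambda_n\ge1/2$.*

*This holds under the promise that the $v_\tau$ span $H$ and that $n+1$ linear measurements give all risks below $1/3$. It also holds for $H=\mathbb R^{5n-2}$, with $\gamma_n$ replaced by a positive rational supplied with the instance.*

At $n=3$ the two risks differ by a factor of at least $(1-1/1980)^{-2}>1.001$. For the polyhedral norm $\|y\|_X=\max_\tau|\langle v_\tau,y\rangle|$, the manifold width

$$\inf_{E,D\text{ continuous}}\ \sup_{z\in B}\|z-D(Ez)\|_X$$

is at most $1-\gamma_n$ in the first case and at least one in the second. In particular, no algorithm computes the third manifold width of the ball in $\mathbb R^{13}$ to a requested precision from the norm.

**Theorem 4.2** (Native CPPZ tasks). *Fix an odd $n\ge3$ and the model of Section 3.1. Given a rational radius in the strictly convex interior, finitely many rational polynomial context densities and positive rational requests, it is undecidable whether $n$ continuous coordinates meet the requests. This holds under the promise that they are either met by common-law decoding or missed even by separate unrestricted decoders.*

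**Theorem 4.3** (Every budget from three on). *For each fixed $m\ge3$, membership of a rational request in $\mathcal R_m$ is undecidable for rational scalar tasks on Euclidean balls. For even $m$, the reduction uses one zero request.*

Appendices A and B prove Theorems 4.2 and 4.3 from the lemmas below.

### 4.2 THE SHEAR CONSTRUCTION

Write $H=H_0\oplus W$ orthogonally, with $H_0=\mathbb R^n$ and projection $\Pi$ onto $H_0$. Fix a unit vector $e\in W$.

**Spreading an extension to nearby inputs.** Let $\varphi$ embed $K$ in the unit sphere of $W$, with $\langle\varphi(a),e\rangle\ge3/5$. Put $K_i=\{a:a_i=0\}$. Call $\varphi$ *$\eta$-separated* if

$$\min_{a\in K}\max_{i\in V}\operatorname{dist}(\varphi(a),\varphi(K_i))>2\eta.$$

By compactness, every embedding has this property for some $\eta>0$.

**Lemma 4.4.** *Suppose $f$ extends, $\varphi$ is $\eta$-separated, $0<\eta\le1/2$ and $\rho>0$. There is a continuous $\psi:W\to H_0$ with $|\psi|\le\rho$ such that $|w-\varphi(a)|\le\eta$ implies*

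$$|\psi(w)|=\rho,\qquad \psi(-w)=0,\qquad \langle f(a),\psi(w)\rangle\ge0\ \text{ if }a\in L.$$

*Proof.* On the closed $\eta$-neighborhood $N$ of $\varphi(K)$, set $b_i(w)=(\operatorname{dist}(w,\varphi(K_i))-\eta)_+$. Suppose $|w-\varphi(a)|\le\eta$. Then $b_i(w)=0$ whenever $a_i=0$, and separation makes some $b_i(w)$ positive. Thus $R(w)=b(w)/\sum_ib_i(w)$ lies in the smallest simplex containing $a$.

For an extension $\bar f$, put $\psi=\rho\,\bar f\circ R$ on $N$ and $\psi=0$ on $-N$. These closed sets are disjoint because $\langle w,e\rangle>0$ on $N$. Extend by Tietze's theorem and retract onto the radius-$\rho$ ball. The sign condition is (2). □

The radius $\eta$ does not depend on $\bar f$. This matters because the tasks must be written down before the extension is known.

**Decoding every input with one reconstruction.** For $x\in H_0$ and $w\in W$, define

$$E(x+w)=x+\psi(w),\qquad D(c)=c+\chi(c)e,\qquad \chi(c)=\min\Big\{\frac{|c|^2}2,\frac{\rho^2}4\Big\}-\frac{\rho^2}8.\tag{3}$$

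Inputs near $\varphi(K)$ receive messages of length about $\rho$, while their antipodes receive messages near zero. The correction $\chi$ reads this difference.

**Lemma 4.5.** *Let $0<\rho\le1/12$ and $|\psi|\le\rho$. Let $v=\xi+\alpha\bar w$ be a unit vector, where $\xi\in H_0$, $\alpha\ge0$, and $\bar w\in W$ is a unit vector with $\langle\bar w,e\rangle\ge3/5$. Suppose that $|w-\bar w|\le2\rho$ implies $|\psi(w)|=\rho$, $\psi(-w)=0$ and $\langle\xi,\psi(w)\rangle\ge0$. Then for every $z\in B$, the error $y=z-D(Ez)$ satisfies*

$$|\Pi y|\le\rho,\qquad |y|^2\le1+2\rho^2,\qquad |\langle v,y\rangle|\le1-\tfrac3{40}\rho^2.$$

*Proof.* Write $z=x+w$, $c=Ez$ and $\chi=\chi(c)$. Then $y=-\psi(w)+(w-\chi e)$ and $|\chi|\le\rho^2/8$, giving the first two bounds. Put $\theta=\langle\bar w,e\rangle\in[3/5,1]$ and $b=\langle\bar w,w\rangle-\theta\chi$. We have

$$\langle v,y\rangle=-\langle\xi,\psi(w)\rangle+\alpha b,\qquad |w|\le1-\theta|x|^2/2.$$

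If $|w-\bar w|\le2\rho$, then $|c-x|=\rho$. Hence $|x|^2+|c|^2\ge\rho^2/2$, so $|x|^2/2+\chi\ge\rho^2/8$. It follows that $0<b\le1-\theta\rho^2/8$, and the sign condition gives $-\rho\le\langle v,y\rangle\le b$.

If $|w+\bar w|\le2\rho$, then $\psi(w)=0$ and $c=x$. Thus $\chi\le|x|^2/2-\rho^2/8$, and $0<-b\le|w|+\theta\chi\le1-\theta\rho^2/8$.

Otherwise $|w\mp\bar w|^2\le2\mp2\langle\bar w,w\rangle$ gives $|\langle\bar w,w\rangle|\le1-2\rho^2$. Hence $|b|\le1-15\rho^2/8$. Since $|\xi|^2+\alpha^2=1$, Cauchy–Schwarz gives $\langle v,y\rangle^2\le\rho^2+b^2\le1-7\rho^2/8$.

Each case implies the last bound. □

### 4.3 WHY EVERY CODE YIELDS AN EXTENSION

**Small fibers force degree one.** We use Leray's product formula (Deimling, 1985, Theorem 5.1). For a convex body $Q\subset\mathbb R^m$ and continuous maps $G:Q\to\mathbb R^m$ and $S:\mathbb R^m\to\mathbb R^m$ with $0\notin SG(\partial Q)$,

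$$\deg(SG,Q,0)=\sum_U\deg(G,Q,U)\deg(S,U,0).\tag{4}$$

The sum runs over bounded components of $\mathbb R^m\setminus G(\partial Q)$.

**Lemma 4.6.** *Let $Q$ be the unit ball of a norm on $\mathbb R^m$, $m\ge2$, and let $0<\epsilon\le1/2$. Suppose a continuous $G:Q\to\mathbb R^m$ separates all pairs in $\mathcal P=\{(p,p')\in Q^2:\|p-p'\|\ge\epsilon\}$. Then, as maps $\mathcal P\to\mathbb R^m\setminus\{0\}$,*

$$G(p)-G(p')\ \simeq\ J(p-p'),$$

*where $J$ is the identity or a reflection.*

*Proof.* Let $d=\min_{\mathcal P}|G(p)-G(p')|>0$. Choose finitely many $p_i\in Q$ whose images form a $d/2$-net of $G(Q)$, and define

$$\beta_i(y)=(d-|y-G(p_i)|)_+,\qquad S(y)=\frac{\sum_i\beta_i(y)p_i}{\max\{d/2,\sum_i\beta_i(y)\}}.$$

Then $SG(p)$ is a convex combination of points at distance less than $\epsilon$ from $p$. Thus $\|SG(p)-p\|<1/2$, and the left side of (4) equals one.

Suppose $U$ contributes a nonzero term. Its first factor gives $U\subset G(Q)$. Its second gives $G(p)\in U$ with $SG(p)=0$, so $\|p\|<1/2$. The segment $[0,p]$ stays at distance more than $1/2$ from $\partial Q$. Its image therefore avoids $G(\partial Q)$, and $G(0)\in U$. Only one component contributes, so $\deg(G,Q,G(0))=\pm1$.

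On $\partial Q$, the homotopy $G(u)-G(-tu)$ shows that $G(u)-G(-u)$ has this degree. By Hopf's theorem it is homotopic to $Ju$. Finally, move $(p,p')$ linearly to $(u,-u)$, where $u=(p-p')/\|p-p'\|$. The difference keeps its direction and does not shrink, so this path stays in $\mathcal P$. □

**Transporting the degree to the complex.**

**Lemma 4.7.** *Let $E:B\to\mathbb R^n$ be continuous and separate $z,z'$ whenever $|\Pi(z-z')|\ge\epsilon$, where $0<\epsilon\le1/2$. Let $v:Z\to B$ be continuous, with $E(v)\ne E(-v)$ throughout. If $\Pi v(a,1)=t(a)f(a)$ with $t(a)\ge\epsilon/2$, then $f$ extends.*

*Proof.* The map $a\mapsto E(v(a,0))-E(-v(a,0))$ sends $K$ into $\mathbb R^n\setminus\{0\}$. On $L$, increase the second argument of $v$ to one, then shrink the $W$-component to zero. The hypotheses keep the difference nonzero. The resulting map is $E(tf)-E(-tf)$, which is homotopic to $Jf$ by Lemma 4.6 applied to $E|_{B\cap H_0}$. Hence $Jf$ extends, and so does $f$. □

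*Proof of Theorem 4.1.* Given an extension instance, take $W=\mathbb R\oplus\mathbb R^V$ and

$$e=(1,0),\qquad \varphi(a)=\Big(\frac35,\ \frac45\frac a{|a|}\Big),\qquad \rho=\frac1{4n}.$$

Some coordinate of $a/|a|$ is at least $(2n-1)^{-1/2}$, and $\frac45(2n-1)^{-1/2}>1/n$. Thus $\varphi$ is $2\rho$-separated. Define

$$v(a,s)=sf(a)+\sqrt{1-s^2}\,\varphi(a),\qquad \mathcal V=v(Z)\cup\{x\in H_0:|x|=1/(2\rho)\}.$$

With $\nu=10^{-4}\rho^2$, compute a finite rational set within Hausdorff distance $\nu$ of $(1+\nu)\mathcal V$. These vectors, together with one half of each coordinate vector, are the tasks.

If $f$ extends, apply Lemma 4.4 with $\eta=2\rho$ and use (3). Lemma 4.5 bounds every task error by

$$(1+\nu)\big(1-\tfrac3{40}\rho^2\big)+2\nu\le1-0.0747\rho^2\le1-\gamma_n.$$

Conversely, suppose an encoder has all risks below $1/2$. If it identifies $z$ and $z'$, then (1) gives $(1+\nu)|\langle v,z-z'\rangle|<2+2\nu$ for all $v\in\mathcal V$. Therefore

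$$|\Pi(z-z')|<4\rho\le1/3,\qquad z-z'\notin2v(Z).\tag{5}$$

Lemma 4.7 shows that $f$ extends. Theorem 3.1 now gives undecidability.

Measuring $\Pi z$ and $\langle z,e\rangle$ leaves errors at most $\frac45(1+\nu)+\nu<0.81$. This proves the linear promise.

For fixed dimension, place the vertices of $K$ at rational points of the moment curve in $\mathbb R^{4n-3}$. After scaling, this gives a linear embedding $\iota$ with $|\iota|\le4/5$. Use $\varphi=(\sqrt{1-|\iota|^2},\iota)$, and compute a rational $\rho\le1/12$ for which it is $2\rho$-separated. The same proof applies in dimension $5n-2$, with gap $0.0747\rho^2$. □

## 5 WHAT CAN BE DECIDED?

### 5.1 ONE COORDINATE AND COARSE APPROXIMATION

Rescale positive requests to $1/2$. Scalar tasks with $|v_i|\le1$ are met by the zero forecast and can be removed.

**Theorem 5.1** (The exact one-coordinate case). *Let $|v_i|>1$ and $b_i=\sqrt{|v_i|^2-1}$. One continuous coordinate meets all requests if and only if there are signs $s_i$ with*

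$$s_is_j\langle v_i,v_j\rangle\ge b_ib_j-1\quad\text{for all }i,j.\tag{6}$$

*In that case $E(z)=\max_i(s_i\langle v_i,z\rangle-1)/b_i$ works with linear decoders. For rational tasks, the condition is decidable in polynomial time.*

*Proof.* Suppose a code exists. By (1), $E(z)-E(-z)$ has a constant nonzero sign $s_i$ on the cap $U_i=\{z\in B:\langle v_i,z\rangle>1\}$. Replace $v_i$ by $s_iv_i$. Then $U_i$ and $-U_j$ are disjoint. Their angular radii satisfy $\cos\alpha_i=1/|v_i|$, so the angle between $v_i$ and $-v_j$ is at least $\alpha_i+\alpha_j$. Taking cosines gives (6).

Conversely, absorb the signs into the vectors. Expanding squares shows that (6) is equivalent to

$$|v_i/b_i-v_j/b_j|\le1/b_i+1/b_j.$$

Thus $(\langle v_i,z\rangle-1)/b_i\le(\langle v_j,z\rangle+1)/b_j$ on $B$, and $|b_jE(z)-\langle v_j,z\rangle|\le1$.

Each inequality in (6) is automatic, impossible, or prescribes $s_is_j$. Exact comparisons and sign propagation along a graph decide consistency. □

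At larger budgets, the classical maximal-volume argument shows that the inapproximability factor in Theorem 4.1 cannot be arbitrarily large.

**Proposition 5.2.** *For rational scalar tasks in finite dimension, $\Lambda_m$ is computable within a factor $(m+1)^2$.*

*Proof.* If the tasks span at most $m$ dimensions, then $\Lambda_m=0$. Otherwise choose $m+1$ task vectors of maximal volume, and let $d$ be the least distance from one of them to the span of the others. By maximality, every task vector lies within $d$ of that span. Projection gives $\Lambda_m\le d^2/2$.

The dual basis of the chosen vectors has norms at most $1/d$. Every unit vector in their span therefore has some task value of magnitude at least $d/(m+1)$. Borsuk–Ulam and (1) give $\Lambda_m\ge d^2/(2(m+1)^2)$. □

### 5.2 CERTIFICATES AND STABILITY

**Corollary 5.3.** *Consider the instances of Theorem 4.1 with $n=3$ and $\gamma=\gamma_3$.*

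*(a) Every sound, algorithmically checkable system of infeasibility certificates misses some infeasible instance.*

*(b) Every feasible instance has a Lipschitz pair $E,D$ with $X$-error at most $1-\gamma/2$. No computable function of the instance bounds the required product $\operatorname{Lip}(E)\operatorname{Lip}(D)$, where source and code carry Euclidean norms and $D$ maps into $X$.*

*Proof.* Uniform approximation gives rational polynomial maps with error at most $1-\gamma/2$ in every feasible instance. The decoder is needed only on the bounded set $E(B)$, where it is Lipschitz. Such pairs can be enumerated and verified by Tarski's decision procedure. Running this search alongside a complete certificate search would contradict Theorem 4.1. This proves (a) and the first part of (b).

Suppose $M\ge1$ were a computable bound. Rescale $E$ to be 1-Lipschitz. In a feasible instance,

$$\|z-z'\|_X\ge2-\gamma/2\ \Longrightarrow\ |Ez-Ez'|\ge\gamma/(2M).$$

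Take a finite rational $h$-net of $B$ with $2h\max_\tau|v_\tau|\le\gamma/2$ and $2h<\gamma/(2M)$. Whether some 1-Lipschitz assignment on the net satisfies this implication is decidable by Tarski's procedure. If one does, its Kirszbraun extension separates all pairs at $X$-distance at least two. Compactness and midpoint decoding then give $\Lambda_3<1/2$. The test would therefore distinguish the two cases. □

## 6 DISCUSSION AND LIMITATIONS

The explicit two-task and leading-order descriptions of shared risk have no algorithmic counterpart for general task families at finite budgets. This is true for scalar linear tasks and for one fixed CPPZ model, under either decoding rule.

Three cases remain open: two coordinates, even budgets with all requests positive, and a fixed number of tasks greater than two. Theorem 4.1's reduction cannot settle the first two, because extension into odd-dimensional spheres is decidable (Vokřínek, 2017). The computable approximation threshold at three coordinates lies between $1.001$ and $16$; neither constant has been optimized. These are worst-case results and do not imply that the particular open brackets of Anonymous (2027) are hard to close.

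## A REALIZATION BY NATIVE CONTEXT DENSITIES

We prove Theorem 4.2. Context densities do not produce arbitrary scalar tasks. We construct enough nearly scalar ones, then pass to the nonlinear model.

### A.1 THE TANGENT KERNEL

With $\lambda_\ell=\ell(\ell+1)$, the derivative $T=DF(0)$ multiplies degree-$\ell$ harmonics by $\frac18(2-\lambda_\ell)(1+\lambda_\ell)^{-11/2}$. Hence $(Tz)(u)=c_0\langle k_u,z\rangle$ for a constant $c_0>0$ and unit vectors $k_u\in H$. By the addition formula, $\langle k_u,k_{u'}\rangle=\kappa(u\cdot u')$, where $\kappa$ is a positive multiple of the Legendre series

$$P_2+\sum_{\ell\ge3}c_\ell P_\ell,\qquad c_\ell=\frac{(2\ell+1)(\lambda_\ell-2)^2}{80}\Big(\frac7{1+\lambda_\ell}\Big)^{11}.$$

We have $\sum_{\ell\ge3}c_\ell\lambda_\ell/2<0.1$. Indeed, the first term is below $0.06$, and the others total at most $\frac{7^{11}}{320}\sum_{\ell\ge4}(1+\lambda_\ell)^{-7}<0.01$.

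Since $|P_\ell|\le1$ and $|P_\ell'|\le\lambda_\ell/2$, the function $\kappa$ increases strictly on $[0.3,0.8]$ and changes sign there, at a point $t_*$. The same bound makes $u\mapsto k_u$ Lipschitz.

Vectors $k_u$ at distinct points are linearly independent. A relation would give a finite atomic measure annihilating all harmonics of degree at least two. Such a measure has a polynomial density, so it is zero.

### A.2 NEARLY SCALAR TASKS

**A cone of available directions.** Fix $u_0\in S^2$ and distinct points $u_1,\dots,u_n$ with $u_i\cdot u_0=t_*$. Put

$$e=k_{u_0},\qquad H_0=\operatorname{span}\{k_{u_1},\dots,k_{u_n}\},\qquad W=H_0^\perp.$$

Then $e\in W$. Identify $H_0$ isometrically with $\mathbb R^n$.

Let $\mathcal C$ be the convex cone of finite sums $\sum_qc_qk_q$ with $c_q\kappa(q\cdot u_0)>0$, including the empty sum. Approaching $u_i$ from either side of the nodal circle shows that the closure of $\Pi\mathcal C$ contains $\pm k_{u_i}$. A dense convex subset of $H_0$ is all of $H_0$, so $\Pi\mathcal C=H_0$.

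Choose $\zeta_i^\pm\in\mathcal C$ projecting to plus and minus the $i$th coordinate vector, and set

$$\zeta(x)=\sum_i\big((x_i)_+\zeta_i^++(-x_i)_+\zeta_i^-\big).$$

This is a Lipschitz map into $\mathcal C$ with $\Pi\zeta(x)=x$.

**Embedding the instance.** For each vertex $j$ of $K$, choose a previously unused point $q_j$ with $\kappa(q_j\cdot u_0)>0$. Put $g_j=k_{q_j}+\zeta(-\Pi k_{q_j})\in\mathcal C\cap W$. The vectors $e$ and $g_j$ are linearly independent. For $(a,s)\in Z$, define

$$\tilde v(a,s)=e+\varepsilon\sum_ja_jg_j+\varepsilon'\zeta(sf(a)),\qquad v=\tilde v/|\tilde v|.$$

Then $\varphi(a)=v(a,0)$ embeds $K$ in $W$ and does not depend on $\varepsilon'$.

Write $v=\sum_qc_qk_q$ over the finitely many points used in this formula, and set

$$\pi_q=c_q/\langle k_q,v\rangle,\qquad A=\sum_q\pi_q\,k_q\otimes k_q.$$

As $\varepsilon,\varepsilon'\to0$, uniformly on $Z$, we have $v\to e$ and $\langle k_q,v\rangle\to\kappa(q\cdot u_0)\ne0$. Thus eventually $\pi_q\ge0$, and $\operatorname{tr}A\to1$. By construction $Av=v$.

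Fix $\varepsilon$ so small that, for all $0<\varepsilon'\le\varepsilon$, the weights are nonnegative, $\operatorname{tr}A\le1.01$, $|\tilde v|\le2$ and $\langle v,e\rangle\ge3/5$. For a positive measure $\mu$, write $N_\mu(y)^2=\int\langle k_u,y\rangle^2d\mu(u)$. The measure $\mu=\sum_q\pi_q\delta_q$ then satisfies

$$\langle v,y\rangle^2\le N_\mu(y)^2\le0.99\langle v,y\rangle^2+0.01|y|^2.\tag{7}$$

**Choosing the remaining parameters.** Take $0<\eta\le1/2$ for which $\varphi$ is $\eta$-separated. Next take $\varepsilon'\le\varepsilon$ so small that the normalized $W$-component of $v(a,s)$ lies within $\eta/2$ of $\varphi(a)$.

Add the measure $\mu_0=(4n\rho^2)^{-1}\sum_{i=1}^n\delta_{u_i}$. For a fixed constant $C_0$,

$$\frac{2|\Pi y|}{C_0\rho}\le N_{\mu_0}(y)\le\frac{|\Pi y|}{2\rho}.\tag{8}$$

Finally choose $0<\rho\le\min\{1/12,\eta/4\}$ with $C_0\rho\le\min\{1/2,\varepsilon'\}$. Put $\gamma=\rho^2/40$, and let $\mathcal M$ be the resulting compact family of measures.

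**The two cases.** If $f$ extends, Lemmas 4.4 and 4.5 apply to every $v(a,s)$, because $\Pi v=\varepsilon'sf(a)/|\tilde v|$. Equation (7) gives

$$N_\mu(y)^2\le0.99\big(1-\tfrac3{40}\rho^2\big)+0.01(1+2\rho^2)\le1-\rho^2/20.$$

Together with (8), this shows that the code (3) has $N_\mu(y)\le1-\gamma$ throughout $\mathcal M$.

If $f$ does not extend, every continuous encoder identifies a pair with $N_\mu(z-z')\ge2$ for some $\mu\in\mathcal M$. Otherwise (7) and (8) would verify Lemma 4.7 with $\epsilon=C_0\rho$ and $t(a)\ge\varepsilon'/2$.

### A.3 POLYNOMIAL CONTEXTS AND ONE LEGAL LAW

Normalized powers of $2+u\cdot q$ approximate point masses, and $u\mapsto k_u\otimes k_u$ is Lipschitz. We can therefore choose finitely many strictly positive rational polynomials $\tilde\omega_\tau$ whose seminorms $N_\tau=N_{\tilde\omega_\tau\sigma}$ lie within Hausdorff distance $\gamma/100$ of $\{N_\mu:\mu\in\mathcal M\}$, in the uniform norm on $B$. The masses $M_\tau=\int\tilde\omega_\tau\,d\sigma$ are rational. Put $\omega_\tau=\tilde\omega_\tau/M_\tau$.

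The map $(I+\Delta)^{-4}:H\to C^2$ is bounded, $h\mapsto p_h$ is smooth from a $C^2$-neighborhood of $1$ into $C^0$, and $(I+\Delta)^{-3/2}$ is bounded on $C^0$. For small $\delta$ and $|z|\le2$, the support $h_{\delta z}$ is thus positive and strictly convex, and

$$\|F(\delta z)-F(0)-\delta Tz\|_\infty\le C\delta^2.$$

Choose a rational $\delta$ so small that, for $|z|,|z'|\le2$ and every task,

$$\Big|\frac{\sqrt{M_\tau}}{c_0\delta}\|F(\delta z)-F(\delta z')\|_{L^2(\omega_\tau\sigma)}-N_\tau(z-z')\Big|\le\frac\gamma{100}.$$

Call $\sqrt{2M_\tau\operatorname{Risk}_\tau}/(c_0\delta)$ the normalized error.

If $f$ extends, truncate the reconstruction $D(c)$ at a harmonic degree high enough to change every $N_\tau$ by at most $\gamma/100$. One degree suffices because $D(E(B))$ is a bounded subset of $H_0\oplus\mathbb Re$. The truncated source $\hat z$ has norm at most two, so $h_{\delta\hat z}$ is a legal polynomial support. Every normalized error is below $1-3\gamma/4$.

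If $f$ does not extend, the identified pair forces some normalized error above $1-\gamma/4$, for any decoders. Choose rational requests whose normalized values lie between $1-2\gamma/3$ and $1-\gamma/3$.

All choices are effective. The kernel, the points $u_i$ and the map $\zeta$ are independent of the instance and can be taken computable. The remaining conditions are met by explicit error bounds, or by searching for strict inequalities between computable Lipschitz functions on $Z$. Theorem 3.1 completes the proof. □

## B EVEN BUDGETS

We prove Theorem 4.3 for $m=n+1$, with $n\ge3$ odd. Take the constant-gap tasks from the proof of Theorem 4.1, with requests $\frac12(1-\gamma_n)^2$. Enlarge the source to the unit ball $\hat B$ of $H\oplus\mathbb R$, and request the new coordinate $t$ with zero risk. If $f$ extends, append $t$ to the code (3).

Conversely, suppose $E:\hat B\to\mathbb R^{n+1}$ meets the requests. Its level sets for $t$ need not be hyperplanes, so we cannot simply remove a coordinate. We construct a space $Y$ that replaces $\mathbb R^n\setminus\{0\}$.

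**1. The replacement space.** By (1) and the argument for (5),

$$E(z,t)=E(z',t')\ \Longrightarrow\ t=t'\ \text{ and }\ |\Pi(z-z')|<1/3.\tag{9}$$

Put $\alpha=1-\gamma_n/2$. Each $v\in v(Z)$ has a task with $\langle v_\tau,v\rangle\ge1$, so $E(\alpha v,0)\ne E(-\alpha v,0)$.

By compactness and Tietze's theorem, there is a continuous $\vartheta:\mathbb R^{n+1}\to\mathbb R$ with $\vartheta(E(z,t))=t$. Fix $\alpha<\alpha'<1$ and $z_*\in H_0$ with $|z_*|=0.9$. Set $t_0=\sqrt{1-\alpha'^2}$, $I=(-t_0,t_0)$ and

$$P=\{z\in H:|z|<\alpha',\ |\Pi z|<1/2\},\qquad O=\vartheta^{-1}(I)\setminus E(\{z_*\}\times\bar I),$$

$$\Gamma=\{(E(z',t),z'):z'\in P,\ t\in I\},\qquad Y=(O\times P)\setminus\Gamma.$$

By (9), $\Gamma\subset O\times P$. It is the closed subset defined by $y=E(z',\vartheta(y))$, and is homeomorphic to $P\times I\cong\mathbb R^{N+1}$, where $N=\dim H$.

**2. Mapping the instance into $Y$.** For $z,z'\in P$ with $E(z,0)\ne E(z',0)$, put $\Phi(z,z')=(E(z,0),z')\in Y$. Define $j:S^{n-1}\to Y$ by $j(u)=\Phi(0.4u,0)$.

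The map $a\mapsto\Phi(\alpha v(a,0),-\alpha v(a,0))$ is defined on $K$. On $L$, increase $s$ to $0.4/\alpha$, shrink both $W$-components to zero, and move the second point to zero. This homotopy ends at $jf$, so $jf$ extends over $K$. It remains to find $\Theta:Y\to S^{n-1}$ with $\deg(\Theta j)=\pm1$.

**3. A cohomology class of degree one.** Let $\ell_{z'}:S^1\to\hat B$ traverse the boundary of the rectangle $[z',z_*]\times\bar I$. For $(y,z')\in Y$, the point $y$ avoids $E\circ\ell_{z'}$. The vertical sides are excluded by definition, and $|\vartheta|=t_0$ on the images of the horizontal sides. Thus

$$((y,z'),\theta)\longmapsto y-E(\ell_{z'}(\theta))$$

maps $Y\times S^1$ into $\mathbb R^{n+1}\setminus\{0\}$. Pull back the generator of $H^n$ and take the slant product with $[S^1]$. This gives $\mathfrak u\in H^{n-1}(Y;\mathbb Z)$.

Apply Lemma 4.6 to $Q=\{x\in H_0:|x|\le0.9\}\times\bar I$ with $\epsilon=0.4$, as (9) permits. In the norm of $Q$, the sphere $0.4S^{n-1}\times\{0\}$ and the loop $\ell_0$ are at distance at least $4/9$. Hence $j^*\mathfrak u$ evaluates, up to sign, to their linking number. This number is $\pm1$, since the loop crosses the sphere's flat spanning disc once, transversally.

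**4. Realizing the class by a map.** Poincaré–Lefschetz duality for a closed subset of an oriented manifold (Dold, 1972, Chapter VIII) gives

$$H_i(O\times P,Y)\cong\check H_c^{N+n+1-i}(\Gamma),$$

which vanishes unless $i=n$. Since $P$ is convex, $H_i(Y)$ therefore injects into $H_i(O)$ for $i\ge n$.

An open subset of $\mathbb R^{n+1}$ has the homotopy type of a complex of dimension at most $n$ (Whitehead, 1961). So $H_n(Y)$ is free and $H_i(Y)=0$ for $i>n$. Universal coefficients give $H^i(Y;A)=0$ for all $i\ge n+1$ and all abelian groups $A$.

Triangulate the open set $Y$. A cocycle representing $\mathfrak u$ defines a map from its $n$-skeleton to $S^{n-1}$. The further obstructions lie in $H^{i+1}(Y;\pi_i(S^{n-1}))$ for $i\ge n$, and all vanish. We obtain $\Theta:Y\to S^{n-1}$ pulling the generator back to $\mathfrak u$.

Thus $\Theta j$ has degree $\pm1$ and $\Theta jf$ extends over $K$. Hence $f$ extends, and Theorem 3.1 gives undecidability. □
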